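# Sets of Strong Slater Points Can Require Exponentially Many Low-Dimensional Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The set of strong Slater points of a linear inequality system, when non-empty, has the same closure and relative interior as the solution set. We prove that it can be exponentially harder to describe, even with auxiliary variables and arbitrary convex constraints of almost full dimension. For every $\delta\in\,]0,1[$ we give $c>0$ and, for infinitely many $n$, an explicit system in $\mathbb R^n$ whose solution set is the non-negative orthant. Its set of strong Slater points is not the projection of a set defined by $2^{n^c}$ convex constraints, each involving at most $n^{1-\delta}$ affine forms. One constraint in $n$ forms always suffices. By a second method, we show that the correlation polytope of order $d$ requires $2^{d/8}$ convex constraints, of any dimension, if their chains of non-empty faces have at most $d/100$ members. Finally, we apply the first bound to systems of strict convex inequalities.

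**Keywords** Strong Slater condition · Linear inequality system · Convex lifts · Extension complexity

**Mathematics Subject Classification (2020)** 52A20 · 90C34 · 15A39 · 68Q17

## 1 Introduction

Consider a linear system in $\mathbb R^n$ with an arbitrary index set,

$$\sigma:=\{\langle a_t,x\rangle\le b_t,\ t\in T\}.$$

We write $F$ for its solution set and $F_S$ for the set of its Slater points, which satisfy every inequality strictly. The set $F_{SS}$ of strong Slater points consists of those $x$ for which some $\varepsilon>0$ verifies $\langle a_t,x\rangle+\varepsilon\le b_t$ for all $t\in T$. Its non-emptiness is a basic stability condition in semi-infinite optimization [7].

Rodríguez and Vicente-Pérez [26] proved that $\operatorname{cl}F_{SS}=F$ and $\operatorname{rint}F_{SS}=\operatorname{rint}F$ whenever $F_{SS}\ne\emptyset$. In search of the geometry of $F_{SS}$, they represented it as the projection of an evenly convex set with one more variable, and related it to strict convex inequalities. Their representation keeps all the inequalities of $\sigma$. One may hope that a short description of $F$ always gives a short description of $F_{SS}$, since the two sets differ only on the relative boundary. Netzer [18] showed, for instance, that a semidefinite representation of a set yields one of its relative interior at little cost. We shall see that this hope fails, even if nothing but convexity and a bound on the dimension is required of the constraints.

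Lower bounds for descriptions with auxiliary variables, or lifts, go back to Yannakakis [29]. Exponential bounds are known for linear lifts of polytopes [6, 12], for semidefinite blocks of fixed order [5], and for general semidefinite lifts [16] (see [4, 14] for recent progress). These results concern specific cones. For arbitrary cones with short chains of faces, Saunderson [27], extending Averkov [1], obtained obstructions from neighborliness and Ramsey's theorem.

Strict inequalities add a further difficulty, since the margin $\varepsilon$ is chosen by whoever writes the lift. For linear lifts this leads to the non-negative rank of a matrix after subtracting an arbitrarily small constant. Superpolynomial bounds for this quantity were asked for by Hrubeš [11] and, in the language of monotone linear programs, by Oliveira and Pudlák [20] (see also [21]). The theorem of Kothari, Meka and Raghavendra [15] needs an inverse polynomial shift, while the bound of Sheshadri [28] takes the bit length of the data into account.

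We prove two results. The first one (Theorem 3.5) gives, for each $\delta\in\,]0,1[$, explicit systems with $F=\mathbb R^n_+$ such that every lift of $F_{SS}$ by convex constraints of dimension at most $n^{1-\delta}$ has more than $2^{n^c}$ constraints, where $c=c(\delta)>0$. The constraints need not be closed or semialgebraic, and there is no restriction on their coefficients. The exponent $1-\delta$ cannot be replaced by $1$. The second one (Theorem 4.2) states that every lift of the correlation polytope of order $d$ needs $2^{d/8}$ convex constraints if their chains of non-empty faces have at most $d/100$ members. This number is optimal up to the constant in the exponent.

Section 2 introduces lifts and their effect on slack matrices. Sections 3 and 4 contain the two lower bounds. Section 5 applies the first one to strict convex inequalities.

## 2 Lifts of the Set of Strong Slater Points

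We put $[n]:=\{1,\dots,n\}$ and $\binom d{\le h}:=\sum_{0\le i\le h}\binom di$. The support of $x\in\mathbb R^n$ is $\operatorname{supp}x:=\{i:x_i\ne0\}$. For convex sets and their faces we follow [25]. The faces of a convex set $C$, including $\emptyset$ and $C$, form a complete lattice. The *height* of $C$ is the largest number of members in a chain of non-empty faces. It does not exceed $\dim C+1$.

**Definition 2.1** An *$(r,k)$-lift* of $C\subset\mathbb R^n$ is a representation

$$C=\{\pi(u):u\in\mathbb R^\nu,\ L_j(u)\in C_j,\ j\in[r]\},\tag{1}$$

where $r,k\ge1$, the dimension $\nu$ is arbitrary, the maps $\pi:\mathbb R^\nu\to\mathbb R^n$ and $L_j:\mathbb R^\nu\to\mathbb R^k$ are affine, and the sets $C_j\subset\mathbb R^k$ are convex.

Linear equations on $u$ can be added for free, by parametrizing their solutions. Any family of strict or weak convex inequalities in the same $k$ affine forms counts as one constraint. Every convex subset of $\mathbb R^n$ has a $(1,n)$-lift, and both $\mathbb R^n_+$ and its interior have $(n,1)$-lifts.

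The next example shows that a set $F_{SS}$ may omit exponentially many faces of $F$ and still have a short lift.

**Example 2.2** Given $h\in[n]$, let $\sigma$ consist of the inequalities $-\sum_{i\in I}x_i\le0$ for $|I|=n-h+1$, together with

$$-l\,x_i\le1,\qquad l\in\mathbb N,\ i\in[n].\tag{2}$$

As in [26, Example 2.8], the inequalities (2) force $x\ge0$, and then hold with margin $1$. Hence $F=\mathbb R^n_+$ and $F_{SS}=\{x\ge0:|\operatorname{supp}x|\ge h\}$. The latter set is the projection of the solution set of

$$0\le z_i\le x_i,\quad z_i\le z_0\quad(i\in[n]),\qquad \sum_{i=1}^n z_i\ge hz_0,\qquad z_0>0,$$

and so it has a $(3n+2,1)$-lift.

The following lemma adapts the factorization theorems of [9, 29] to sets that need not be closed.

**Lemma 2.3** *Let $C$ have an $(r,k)$-lift. Let $X\subset\operatorname{cl}C$ be finite and non-empty, let $\{g_y\}_{y\in Y}$ be finitely many affine functions that are non-negative on $C$, and put $M(x,y):=g_y(x)$ for $(x,y)\in X\times Y$. Then:*

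(i) *$M=M_1+\dots+M_r$, where each $M_j$ has non-negative entries and rank at most $k+1$.*

(ii) *If $X\subset C$ and every $g_y$ is positive on $C$, then $M_1$ can be chosen with positive entries.*

*Proof* Assume first that $X\subset C$. For each $x\in X$ take a feasible $u_x$ in (1) with $\pi(u_x)=x$. Let $Q_j:=\operatorname{conv}\{L_j(u_x):x\in X\}\subset C_j$. The polyhedron $Q:=\{u:L_j(u)\in Q_j,\ j\in[r]\}$ is non-empty and $\pi(Q)\subset C$. Thus $g_y\circ\pi$ attains a minimum $\varepsilon_y\ge0$ on $Q$, which is positive under the hypothesis of (ii). By linear programming duality,

$$g_y(\pi(u))=\varepsilon_y+\sum_{j=1}^r g_{jy}(L_j(u))\quad\text{for all }u,$$

where $g_{jy}$ is affine on $\mathbb R^k$ and non-negative on $Q_j$. We add the constant $\varepsilon_y$ to $g_{1y}$ and put $M_j(x,y):=g_{jy}(L_j(u_x))$. This proves both statements when $X\subset C$.

In general, approximate the points of $X$ by points of $C$. The corresponding summands are bounded, because they are non-negative and their sum converges. A limit along a subsequence gives (i). □

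## 3 Deleting Faces from an Orthant

Fix $\delta\in\,]0,1[$ and put $\eta:=\delta/6$. Choose $q\ge4/\eta^2$ such that $q-1$ is a prime congruent to $1$ modulo $4$. By [17], there is an explicit infinite family of $q$-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt{q-1}\le\eta q$. Let $G=(V,E)$ be one of them, with $N:=|V|$ sufficiently large in terms of $\delta$.

Denote by $E(v)$ the set of edges at $v$, and by $\partial U$ the set of edges with exactly one end in $U\subset V$. The Rayleigh quotient of the centered indicator of $U$ gives $|\partial U|\ge(1-\eta)q|U|(1-|U|/N)$. Therefore

$$|\partial U|\ge q'|U|\quad\text{whenever }|U|\le\eta N,\qquad\text{where }q':=(1-2\eta)q.\tag{3}$$

Fix signs $\theta_v\in\{-1,1\}$ with $\prod_{v\in V}\theta_v=-1$, and let

$$m:=N^{\lceil1/\eta\rceil},\qquad n:=Nm^q,\qquad Y:=\{-1,1\}^{E\times[m]}.$$

We index the coordinates of $\mathbb R^n$ by the pairs $(v,p)$ with $v\in V$ and $p\in[m]^{E(v)}$. To such a pair we associate the following equation in $y\in Y$:

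$$\theta_v\prod_{e\in E(v)}y_{e,p_e}=1.\tag{4}$$

Let $c_y\in\{0,1\}^n$ be the indicator of the equations violated by $y$. Our system is

$$\sigma_G:=\{-\langle c_y,x\rangle\le0,\ y\in Y;\quad -l\,x_i\le1,\ l\in\mathbb N,\ i\in[n]\}.$$

The encoding of parity equations by supports comes from monotone circuit complexity [8, 23].

For $p\in[m]^E$, let $x^p\in\{0,1\}^n$ have its ones at the pairs $(v,p|_{E(v)})$, $v\in V$. With $p$ understood, we write $\xi_v(y)$ for the left-hand side of the corresponding equation (4). Then

$$M(p,y):=\langle c_y,x^p\rangle=\sum_{v\in V}\frac{1-\xi_v(y)}2.\tag{5}$$

**Proposition 3.1** *For the system $\sigma_G$ the following statements hold:*

(i) *$F=\mathbb R^n_+$, and $F_{SS}=F_S$ is the set of those $x\ge0$ for which the equations indexed by $\operatorname{supp}x$ have no common solution.*

(ii) *$x^p\in F_{SS}$ for every $p\in[m]^E$.*

*Proof* (i) The inequalities (2) are treated as in Example 2.2, and the remaining ones are finitely many. For $x\ge0$, one has $\langle c_y,x\rangle>0$ exactly when $y$ violates an equation indexed by $\operatorname{supp}x$.

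(ii) Every edge has two ends, so $\prod_v\xi_v=\prod_v\theta_v=-1$. Thus every $y$ violates one of the selected equations. □

In particular, membership in $F_{SS}$ is decided by checking signs and performing Gaussian elimination modulo $2$.

We need two facts about spaces of real functions on $Y$. Expectations $\mathbb E$ and norms refer to the uniform probability on $Y$. The *monomials*, that is, the products of distinct coordinates of $y$, form an orthonormal basis. The first fact is a reweighting lemma of Cohen, Lee, Musco, Musco, Peng and Sidford.

**Lemma 3.2** ([3, Lemma 1]) *Let $\mathcal H$ be a linear space of functions on $Y$, and let $H>0$. There is $w:Y\to[0,1]$, equal to $1$ outside a set of probability at most $(\dim\mathcal H)/H$, such that $\|wg\|_\infty^2\le H\|wg\|_2^2$ for all $g\in\mathcal H$.*

This is the cited statement for a matrix whose columns form a basis of $\mathcal H$, with leverage bound $H/|Y|$. Since $\|f\|_2^2\le\|f\|_\infty\|f\|_1$, every $f=wg$ with $g\in\mathcal H$ satisfies

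$$\|f\|_\infty\le H\|f\|_1,\qquad\|f\|_2\le\sqrt H\,\|f\|_1.\tag{6}$$

In the second fact it is essential that the bound is linear in the dimension.

**Lemma 3.3** *Let $H\ge4$ and $\rho:=\log_2H$. Let $\mathcal F$ be a linear space of functions on $Y$, of dimension at most $\kappa$, on which $\|f\|_\infty\le H\|f\|_1$. For $\gamma>0$ and $l\ge0$, at most $4\kappa\rho^l\gamma^{-2}$ monomials $\chi$ of degree $l$ satisfy $|\mathbb E[\chi f]|>\gamma\|f\|_1$ for some $f\in\mathcal F$.*

*Proof* Let $K:=\{f\in\mathcal F:\|f\|_1\le1\}$. Take $f\in K$, and let $g$ be its homogeneous part of degree $l$. The hypercontractive inequality [19, Theorem 9.21] gives $\|g\|_\rho\le\rho^{l/2}\|g\|_2$. Moreover, $\|f\|_{\rho/(\rho-1)}\le H^{1/\rho}=2$. By Hölder's inequality, $\|g\|_2^2=\mathbb E[fg]\le2\rho^{l/2}\|g\|_2$, and so

$$\sum_{\deg\chi=l}(\mathbb E[\chi f])^2\le4\rho^l\quad\text{for all }f\in K.\tag{7}$$

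We now use the argument of Kiefer and Wolfowitz [13]. We may assume $\mathcal F\ne\{0\}$ and identify its elements with column vectors. Let $\Sigma=\sum_i\omega_if_if_i^\top$ maximize the determinant on $\operatorname{conv}\{ff^\top:f\in K\}$, where $f_i\in K$ and the $\omega_i$ are convex weights. Differentiating $\log\det$ from $\Sigma$ towards $ff^\top$ yields $f^\top\Sigma^{-1}f\le\kappa$ for all $f\in K$. By the Cauchy–Schwarz inequality,

$$\max_{f\in K}(\mathbb E[\chi f])^2\le\kappa\sum_i\omega_i(\mathbb E[\chi f_i])^2.$$

By (7), the sum of the left-hand side over the monomials of degree $l$ is at most $4\kappa\rho^l$. The conclusion follows. □

Put $s:=\lfloor\eta N/2\rfloor$ and $\ell:=\lfloor s/20\rfloor$.

**Theorem 3.4** (Decompositions with a positive summand) *Let $N$ be sufficiently large. Suppose that the matrix (5) is a sum $M_1+\dots+M_r$ of non-negative matrices of rank at most $\kappa:=n^{1-\delta}+1$, and that all the entries of $M_1$ are positive. Then $r>2^\ell$.*

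We shall find a row $p$ and a linear functional that vanishes on $M(p,\cdot)$, is non-negative on every $M_j(p,\cdot)$, and is positive on $M_1(p,\cdot)$. The starting point is Grigoriev's functional for parity equations [10], transported by a random choice of $p$ as in [2, 15]. No additive error can be tolerated, since $M_1$ may be arbitrarily small. The correction that removes the error uses a dimension count in the spirit of the rank method of [22].

*Proof* Assume that $r\le2^\ell$. For $p\in[m]^E$, $A\subset E$ and $U\subset V$, put

$$\chi_A^p:=\prod_{e\in A}y_{e,p_e},\qquad\xi_U:=\prod_{v\in U}\xi_v=\pm\chi^p_{\partial U},\qquad\mathbf 1_U:=\prod_{v\in U}\frac{1+\xi_v}2.$$

Thus $\mathbf 1_U$ is the indicator of the set where the selected equations at $U$ hold. It depends on $p$ only through the edges meeting $U$. Below, $p$ is chosen uniformly at random.

*Step 1: Reweighting.* Let $\mathcal G_j$ be the row space of $M_j$. Let $\mathcal H$ be spanned by the products $\chi g$, where $\chi$ is a monomial of degree at most $q\ell$, and $g$ is constant or belongs to some $\mathcal G_j$. For large $N$,

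$$\dim\mathcal H\le(1+r\kappa)(|E|m+1)^{q\ell}\le m^{3q\ell}.$$

Take $w$ from Lemma 3.2 with $H:=m^{4q\ell}$. Then $w\ne1$ with probability less than $2^{-\ell}$, and $\rho:=\log_2H\le N^2$. Neither $\mathcal H$ nor $w$ depends on $p$. Note that $g\mathbf 1_U\in\mathcal H$ whenever $g\in\mathcal G_j$ and $|U|\le\ell$.

*Step 2: A functional that vanishes exactly on the violated equations.* Let $\mathcal U$ be spanned by the functions $\chi^{p'}_Bwg$ with $p'\in[m]^E$, $|B|\le|E|-q's$ and $g\in\mathcal H$. Then

$$\dim\mathcal U\le2^{|E|}m^{|E|-q's+3q\ell}.$$

Let $P$ be the orthogonal projection onto $\mathcal U$, and define

$$\lambda:=1-\chi_E^p\,P\chi_E^p,\qquad\mu:=\sum_{W\subset V,\ |W|\le s}\xi_W,\qquad\Lambda(g):=\mathbb E[\lambda\mu wg].$$

If $|A|\ge q's$ and $g\in\mathcal H$, then $\chi^p_{E\setminus A}wg\in\mathcal U$, and therefore

$$\mathbb E[\lambda\chi_A^pwg]=\mathbb E\big[(\chi_E^p-P\chi_E^p)\,\chi^p_{E\setminus A}wg\big]=0.$$

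On the other hand, pairing each $W\not\ni v$ with $W\cup\{v\}$ gives

$$\mu(1-\xi_v)=\sum_{|W|=s,\ v\notin W}(\xi_W-\xi_{W\cup\{v\}}).$$

By (3), every term on the right is of the form $\pm\chi_A^p$ with $|A|\ge q's$. Hence

$$\Lambda((1-\xi_v)g)=0\quad\text{for all }v\in V,\ g\in\mathcal H.\tag{8}$$

The $m^{|E|}$ functions $\chi_E^p$ are orthonormal. Consequently, the average over $p$ of $\|\lambda-1\|_2^2=\|P\chi_E^p\|_2^2$ is at most $m^{-|E|}\dim\mathcal U$. By Markov's inequality, the estimate

$$2^N\sqrt H\,\|\lambda-1\|_2\le\tfrac14\tag{9}$$

fails with probability at most $16\cdot4^N2^{qN/2}m^{7q\ell-q's}$. Since $7q\ell-q's\le-0.3\,qs$, this probability tends to $0$ as $N\to\infty$.

*Step 3: Each summand is correlated with few equations.* Fix $j\in[r]$. For disjoint $U,W\subset V$ with $|U|\le\ell$ and $1\le|W|\le s$, let $\mathcal E(U,W)$ be the event that

$$|\mathbb E[\xi_W\,wg\mathbf 1_U]|>(4N)^{-|W|}\,\|wg\mathbf 1_U\|_1\quad\text{for some }g\in\mathcal G_j.$$

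This event depends only on the coordinates of $p$ at edges meeting $U\cup W$.

Let $A$ be the set of edges from $W$ to $V\setminus(U\cup W)$, and fix the coordinates of $p$ outside $A$. Then $\mathbf 1_U$ is fixed, and $\xi_W=\psi\chi_A^p$ for a fixed function $\psi$ with values $\pm1$. By (6), Lemma 3.3 applies to $\{\psi wg\mathbf 1_U:g\in\mathcal G_j\}$. Since $\chi_A^p$ is uniformly distributed among $m^{|A|}$ monomials of degree $|A|$, the conditional probability of $\mathcal E(U,W)$ is at most

$$4\kappa(4N)^{2|W|}(\rho/m)^{|A|}.\tag{10}$$

Start from $U=\emptyset$. As long as $|U|\le\ell$ and some event $\mathcal E(U,W)$ occurs, replace $U$ by $U\cup W$. If this process ends with $|U|>\ell$, it produces disjoint non-empty sets $W_1,\dots,W_l$, with partial unions $U_i$ and $U_0=\emptyset$, such that all the events $\mathcal E(U_{i-1},W_i)$ occur. Moreover, $u:=|U_l|$ satisfies $\ell<u\le\ell+s\le\eta N$.

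Consider one such sequence of sets, and let $A_i$ be the set of edges from $W_i$ to $V\setminus U_i$. No edge of $A_i$ meets $U_{i-1}$, so the events preceding the $i$-th one do not depend on $p|_{A_i}$. We may therefore apply (10) successively for $i=l,\dots,1$. Every edge of $\partial U_l$ lies in some $A_i$, whence $\sum_i|A_i|\ge q'u$ by (3). It follows that the $l$ events occur together with probability at most

$$\big(64\kappa N^2(\rho/m)^{q'}\big)^u.$$

There are at most $(2N)^u$ sequences with a given $u$. Recall that $\kappa\le2Nm^{(1-6\eta)q}$, $N\le m^\eta$ and $\rho\le m^{2\eta}$. Since $q\ge4$, we obtain, for large $N$,

$$128\kappa N^3(\rho/m)^{q'}\le256\,N^4m^{(1-6\eta)q-(1-4\eta)q}\le256\,m^{-\eta q}\le\tfrac18.$$

Thus the process ends with $|U|>\ell$ with probability at most $\sum_{u>\ell}8^{-u}\le8^{-\ell}$. The probability that this happens for some $j\in[r]$ is at most $4^{-\ell}$.

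*Step 4: Positivity.* By Steps 2 and 3 we can fix $p$ such that (9) holds and the process ends, for every $j$, with a set of at most $\ell$ vertices. Fix $j$, let $U$ be that set, and put

$$g:=M_j(p,\cdot),\qquad f_j:=wg\mathbf 1_U\ge0.$$

Applying (8) to one vertex of $U$ at a time gives $\Lambda(g)=\Lambda(g\mathbf 1_U)=\mathbb E[\lambda\mu f_j]$.

For every $W\subset V$ one has $\xi_Wf_j=\xi_{W\setminus U}f_j$. A given $W'\subset V\setminus U$ equals $W\setminus U$ for at most $2^{|U|}$ of the sets $W$ occurring in $\mu$. For $W'=\emptyset$ this number is exactly $2^{|U|}$, because $|U|\le s$. As none of the events $\mathcal E(U,W')$ occurs,

$$\mathbb E[\mu f_j]\ge2^{|U|}\Big(1-\sum_{i\ge1}\binom Ni(4N)^{-i}\Big)\|f_j\|_1\ge(2-e^{1/4})\|f_j\|_1\ge\tfrac12\|f_j\|_1.$$

Furthermore, $\|\mu\|_\infty\le2^N$, so (6) and (9) give $|\mathbb E[(\lambda-1)\mu f_j]|\le\frac14\|f_j\|_1$. Hence

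$$\Lambda(M_j(p,\cdot))\ge\tfrac14\|f_j\|_1\quad\text{for all }j\in[r].$$

By (3), $\mathbb E\,\xi_W=0$ for every non-empty $W\subset U$. Thus $\mathbf 1_U=1$ with probability $2^{-|U|}\ge2^{-\ell}$, and $w\mathbf 1_U$ is not identically zero. As $M_1$ is positive, $f_1\ne0$. Summing over $j$ we get $\Lambda(M(p,\cdot))>0$. However, (5) and (8), applied to the constant function $1$, give $\Lambda(M(p,\cdot))=0$, a contradiction. □

**Theorem 3.5** (Lifts of $F_{SS}$) *For every $\delta\in\,]0,1[$ there is $c>0$ such that the systems $\sigma_G$ with $N$ sufficiently large have the following properties:*

(i) *$F$ and $\operatorname{int}F$ have $(n,1)$-lifts.*

(ii) *Every $(r,k)$-lift of $F_{SS}$ with $k\le n^{1-\delta}$ satisfies $r>2^{n^c}$.*

(iii) *The bound in* (ii) *holds for every convex subset of $F_{SS}$ containing all the points $x^p$.*

*Proof* Statement (i) follows from Proposition 3.1 (i), and (ii) follows from (iii) by Proposition 3.1 (ii). To prove (iii), observe that the functions $\langle c_y,\cdot\rangle$ are positive on such a subset. Lemma 2.3 (ii) then provides a decomposition as in Theorem 3.4, so $r>2^\ell$. Finally, $\ell\ge\eta N/50$ for large $N$, and $n=N^{1+q\lceil1/\eta\rceil}$. We can take $c:=1/(2+q\lceil1/\eta\rceil)$. □

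**Remark 3.6** The bound also holds for every set that projects onto $F_{SS}$, such as the evenly convex set $F_{SS}^\triangle$ of [26, Section 4].

**Remark 3.7** Let $\phi:\{0,1\}^n\to\{0,1\}$ take the value $1$ at the inconsistent sets of equations (4). This is a monotone function computable in polynomial time. Consider the matrix with entries $|\operatorname{supp}x\setminus\operatorname{supp}z|$, where $\phi(x)=1$ and $\phi(z)=0$. It contains (5), by taking $x=x^p$ and $z=(1,\dots,1)-c_y$. By Theorem 3.4, after subtracting any $\varepsilon\in\,]0,1]$ from its entries, its non-negative rank is at least $2^\ell$. Thus the case of summands of rank one gives a bound of the kind asked for in [11].

## 4 Chains of Faces

The number of constraints in Theorem 3.5 is exponential in a small power of $n$. We now obtain an optimal rate for a classical polytope. Here the obstruction lies in the closure, and dimension can be replaced by height.

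For $A\subset[d]$, let $x^A$ be the symmetric matrix with entries $1$ on $A\times A$ and $0$ elsewhere. The *correlation polytope* is $\operatorname{COR}_d:=\operatorname{conv}\{x^A:A\subset[d]\}$. As in [6], for $B\subset[d]$ we consider the affine function

$$g_B(x):=1-2\sum_{i\in B}x_{ii}+\sum_{i,i'\in B}x_{ii'}.$$

It satisfies $g_B(x^A)=(1-|A\cap B|)^2$, and so it is non-negative on $\operatorname{COR}_d$.

We give the weight $(2\sqrt2)^{d-|A|-|B|}$ to each pair $(A,B)$ of disjoint subsets of $[d]$. The total weight is $(2+2\sqrt2)^d$. The next lemma combines Razborov's averaging over partitions [24] with a count of meets in a lattice.

**Lemma 4.1** *Let $\mathcal L$ be a lattice whose chains have at most $h+1$ elements. Let $\alpha,\beta:2^{[d]}\to\mathcal L$ satisfy $\alpha(A)\le\beta(B)$ whenever $|A\cap B|=1$. Then the disjoint pairs $(A,B)$ with $\alpha(A)\not\le\beta(B)$ have total weight at most $4^d\binom d{\le2h}$.*

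*Proof* For $i\in I\subset[d]$, define

$$\alpha_i(I):=\bigvee_{i\in A'\subset I}\alpha(A'),\qquad\beta_i(I):=\bigwedge_{i\in B'\subset I}\beta(B').$$

For $A,B\subset I$, put

$$\Gamma(A,I):=\{i\in I:\alpha(A)\not\le\alpha_i(I)\},\qquad\Delta(B,I):=\{i\in I:\beta_i(I)\not\le\beta(B)\}.$$

Fix $I$. Given $A\subset I$, let $\gamma$ be the meet of those $\alpha_i(I)$ that lie above $\alpha(A)$. Then $\Gamma(A,I)=\{i\in I:\gamma\not\le\alpha_i(I)\}$, so $\gamma$ determines $\Gamma(A,I)$. By the bound on chains, $\gamma$ is the meet of at most $h$ of the elements $\alpha_i(I)$. Hence $\Gamma(\cdot,I)$ takes at most $\binom{|I|}{\le h}$ values. Since $A\cap\Gamma(A,I)=\emptyset$, a value $\Gamma$ is taken at most $2^{|I|-|\Gamma|}$ times. Therefore

$$\sum_{A\subset I}2^{|\Gamma(A,I)|}\le2^{|I|}\binom{|I|}{\le h}.$$

The same estimate holds for $\Delta$, with the order reversed. Writing $I^c:=[d]\setminus I$, Vandermonde's identity gives

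$$\sum_{I\subset[d]}\ \sum_{A\subset I,\ B\subset I^c}2^{|\Gamma(A,I)|+|\Delta(B,I^c)|}\le4^d\binom d{\le2h}.\tag{11}$$

Now fix a disjoint pair with $\alpha(A)\not\le\beta(B)$, and let $Z:=[d]\setminus(A\cup B)$. This pair occurs in (11) for the $2^{|Z|}$ sets $I$ with $A\subset I\subset A\cup Z$. Take one of them, take $i\in I\cap Z$, and put $I':=(I\setminus\{i\})^c$. Since $I\cap I'=\{i\}$, the hypothesis gives $\alpha_i(I)\le\beta_i(I')$. It follows that $i\in\Gamma(A,I)$ or $i\in\Delta(B,I')$, for otherwise $\alpha(A)\le\beta(B)$.

Pairing $I$ with $I\setminus\{i\}$, for each $i\in Z$, we see that the average of $|\Gamma(A,I)|+|\Delta(B,I^c)|$ over these $2^{|Z|}$ sets is at least $|Z|/2$. By convexity, the pair $(A,B)$ contributes at least $2^{|Z|}2^{|Z|/2}$ to (11), which is its weight. □

**Theorem 4.2** (Lifts of the correlation polytope) *Let $h$ be a positive integer, and let a convex set $C$ have a lift (1). Assume one of the following conditions:*

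(i) *$C=\operatorname{COR}_d$, the dimension $k$ is arbitrary, and every $C_j$ has height at most $h$.*

(ii) *$\operatorname{cl}C=\operatorname{COR}_d$ and $k+1\le h$.*

*Then*

$$r\ge\Big(\frac{1+\sqrt2}2\Big)^d\Big/\binom d{\le2h}.$$

*In particular, $r\ge2^{d/8}$ if $h\le d/100$.*

*Proof* It suffices to find $r$ pairs of maps $\alpha_j,\beta_j$ as in Lemma 4.1 such that every disjoint pair satisfies $\alpha_j(A)\not\le\beta_j(B)$ for some $j$. Comparing weights then gives the first inequality. The second one follows from $\log_2\frac{1+\sqrt2}2>0.27$ and the entropy estimate $\binom d{\le d/50}\le2^{0.142d}$.

(i) We use the face lattice of $C_j$, as in [1, 27]. Choose feasible points $u_A$ with $\pi(u_A)=x^A$. Let $\alpha_j(A)$ be the smallest face of $C_j$ containing $L_j(u_A)$, and let

$$\beta_j(B):=\bigvee\{\alpha_j(A'):|A'\cap B|=1\}.$$

Suppose that $A\cap B=\emptyset$ and $\alpha_j(A)\le\beta_j(B)$ for all $j$. Then $B\ne\emptyset$, since $\beta_j(\emptyset)$ is the empty face. Let $\overline u$ be the barycenter of the points $u_{A'}$ with $|A'\cap B|=1$. The smallest face containing $L_j(\overline u)$ is $\beta_j(B)$, so $L_j(\overline u)\in\operatorname{rint}\beta_j(B)$ by [25, Theorem 18.2]. As $L_j(u_A)\in\beta_j(B)$ for all $j$, the point $u:=\overline u+\varepsilon(\overline u-u_A)$ is feasible for small $\varepsilon>0$. But $g_B(\pi(u))=-\varepsilon<0$, a contradiction.

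(ii) By Lemma 2.3 (i), the matrix $((1-|A\cap B|)^2)_{A,B}$ is a sum of $r$ non-negative matrices $M_j$ of rank at most $h$. We use the lattice of subspaces of the row space of $M_j$. Let $\alpha_j(A)$ be the span of row $A$, and let $\beta_j(B)$ be the subspace of vectors whose entry $B$ vanishes. Then $\alpha_j(A)\le\beta_j(B)$ if and only if $M_j(A,B)=0$. This holds for all $j$ when $|A\cap B|=1$, and fails for some $j$ when $A\cap B=\emptyset$. □

**Corollary 4.3** *Let $\sigma$ be any linear system with $F=\operatorname{COR}_d$ and $F_{SS}\ne\emptyset$. Every $(r,k)$-lift of $F$, $F_S$ or $F_{SS}$ with $k+1\le d/100$ satisfies $r\ge2^{d/8}$.*

*Proof* The three sets have closure $F$ by [26, Lemma 2.1], so Theorem 4.2 (ii) applies. □

**Remark 4.4** The polytope $\operatorname{COR}_d$ has $2^d$ vertices, and hence a $(2^d,1)$-lift. Thus the rate $2^{\Omega(d)}$ is optimal. For large $d$, Theorem 4.2 (i) covers any mixture of the following constraints:

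- arbitrary convex sets of dimension at most $d/100-1$, such as exponential and three-dimensional power cones;
- closed strictly convex sets, and $p$-norm cones with $1<p<\infty$, of any dimension;
- hyperbolicity cones of degree at most $d/100-1$ and any dimension, since their height exceeds the degree by at most one [27].

The same bound holds for the cut polytope on $d+1$ vertices and for a traveling salesman polytope on $O(d^2)$ cities, because each has a face that maps affinely onto $\operatorname{COR}_d$ [6].

## 5 Application to Systems with Strict Convex Inequalities

Let $f_1,\dots,f_r:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ be convex functions, let $L_j:\mathbb R^\nu\to\mathbb R^k$ be affine, and let $J_1,\dots,J_l$ be a partition of $[r]$ into non-empty sets. We consider the partially separable system

$$\tau:=\Big\{\sum_{j\in J_i}f_j(L_j(u))<0,\ i\in[l]\Big\},$$

in which any of the strict inequalities may be replaced by a weak one. Each inequality may involve all the variables, and no semicontinuity is assumed.

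**Corollary 5.1** (Size of strict convex representations) *Let $\delta$, $c$ and $\sigma_G$ be as in Theorem 3.5, and let $k+1\le n^{1-\delta}$. If the set of strong Slater points of $\sigma_G$ is an affine image of the solution set of $\tau$, then $r>2^{n^c-1}$.*

*Proof* Introduce variables $z_1,\dots,z_r$ and impose $(L_j(u),z_j)\in\operatorname{epi}f_j$ for $j\in[r]$. Replace the $i$-th inequality of $\tau$ by $\sum_{j\in J_i}z_j<0$, or by its weak version. This gives an $(r+l,k+1)$-lift of $F_{SS}$. Since $l\le r$, Theorem 3.5 yields $2r>2^{n^c}$. □

In contrast, $F_{SS}=\{x:f(x)<0\}$ for the single lower semicontinuous convex function $f(x):=\sup_{t\in T}(\langle a_t,x\rangle-b_t)$. For the systems $\sigma_G$, this one inequality cannot be split into $2^{n^c-1}$ convex pieces of dimension at most $n^{1-\delta}-1$, although $f(x)\le0$ is equivalent to $n$ sign conditions.

We close with two questions that our proofs do not settle. The constant $c$ in Theorem 3.5 tends to $0$ with $\delta$, and we do not know whether a system with $F=\mathbb R^n_+$ can require $2^{\Omega(n)}$ constraints when their dimension is allowed to be a fixed fraction of $n$. Nor do we know whether the height $d/100$ in Theorem 4.2 can be raised to a fixed fraction of $d^2$.

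## References

1. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019)
2. Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.: Approximate constraint satisfaction requires large LP relaxations. J. ACM **63**(4) (2016)
3. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: Proc. ITCS (2015). arXiv:1408.5099
4. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578 (2026)
5. Fawzi, H., Parrilo, P.A.: Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571 (2013)
6. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**(2) (2015)
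7. Goberna, M.A., López, M.A.: Linear Semi-Infinite Optimization. Wiley, Chichester (1998)
8. Göös, M., Kamath, P., Robere, R., Sokolov, D.: Adventures in monotone complexity and TFNP. In: Proc. ITCS (2019)
9. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
10. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. **259**, 613–622 (2001)
11. Hrubeš, P.: On ε-sensitive monotone computations. Comput. Complexity **29** (2020)
12. Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. **53**, 397–401 (2015)
13. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Canad. J. Math. **12**, 363–366 (1960)
14. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
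15. Kothari, P.K., Meka, R., Raghavendra, P.: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proc. STOC (2017). arXiv:1610.02704
16. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. STOC (2015)
17. Lubotzky, A., Phillips, R., Sarnak, P.: Ramanujan graphs. Combinatorica **8**, 261–277 (1988)
18. Netzer, T.: On semidefinite representations of non-closed sets. Linear Algebra Appl. **432**, 3072–3078 (2010)
19. O'Donnell, R.: Analysis of Boolean Functions. Cambridge Univ. Press, Cambridge (2014)
20. de Oliveira Oliveira, M., Pudlák, P.: Representations of monotone Boolean functions by linear programs. ACM Trans. Comput. Theory **11**(4) (2019)
21. Part, F.: Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055 (2026)
22. Pitassi, T., Robere, R.: Strongly exponential lower bounds for monotone computation. In: Proc. STOC (2017)
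23. Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. Combinatorica **19**, 403–435 (1999)
24. Razborov, A.A.: On the distributional complexity of disjointness. Theoret. Comput. Sci. **106**, 385–390 (1992)
25. Rockafellar, R.T.: Convex Analysis. Princeton Univ. Press, Princeton (1970)
26. Rodríguez, M.M.L., Vicente-Pérez, J.: Duality for sets of strong Slater points. Set-Valued Var. Anal. **31**, 10 (2023)
27. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30**, 1033–1047 (2020)
28. Sheshadri, K.: Exponential lower bounds for DAG-like Lovász–Schrijver proofs with squares. arXiv:2607.23471 (2026)
29. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. **43**, 441–466 (1991)
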